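# Uncomputable Depth in Sparse Mean-Field Control: From Two-Step Horizons to the Halting Problem via Products of Trees and Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning methods for mean-field control (MFC) on sparse graphs use policies that see only $k$ hops. We show that the resulting loss admits no computable bound in general, even on one fixed homogeneous graph. The graph is the product of two 4-regular trees and a grid $\mathbb Z^d$, where $d$ is a large absolute constant. Initial states consist of periodic types and independent bits. For every computable nondecreasing sequence of rationals $\omega_k\in[0,1]$, we construct a finite model with horizon two and no interaction in the dynamics, whose optimal value is $\lim_k\omega_k$ while $k$-hop policies earn at most $\omega_k$. Consequently, a single model has a truncation error that tends to zero more slowly than every computable rate, and it is undecidable whether the optimal value is $0$ or $1$. The optimal values in $[0,1]$ of finite rational models on this graph are exactly the left-computably-enumerable reals. The proof builds a hierarchy of local constraints that corrects a constant density of errors, provided the errors have a finite range of dependence.

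## 1. Introduction

Schmidt & Cui (2026) formulate MFC on the local weak limit of a sequence of sparse graphs. Agents share a policy that maps a decorated neighborhood to an action, and a graph neural network (GNN) of depth $k$ supplies $k$ hops of information. Two of their statements concern the depth that is needed. Their Theorem 2 asserts that the remaining horizon bounds the radius of an optimal policy. Their Theorem 6 asserts that the loss from truncation is exponentially small in $k$ when the dynamics depend weakly on neighboring states. They also suggest that locality makes the problem tractable on regular graphs such as grids and trees.

A short horizon limits how far states propagate. It does not limit how far agents need to look in order to coordinate their actions. We therefore ask what bound on the truncation error follows from finite state spaces, a short horizon, weak coupling and a homogeneous graph.

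The answer is that the error tends to zero, and that no computable rate can be guaranteed. This holds already on a product of trees and a grid. The benchmark is the best shared policy on the same limiting graph, so the obstruction is different from the familiar gap between local and centralized optimization.

### 1.1 Related Work

**Rates for localized policies.** Qu et al. (2022) prove exponential decay of $Q$-functions under a fixed localized policy. Zhang et al. (2022) obtain a polynomial optimality gap under entropy regularization and weak interaction. Without further assumptions, exponential rates already fail for Max-Cut on a long cycle, where the best radius-$k$ rule loses $\Theta(1/k)$; see Vijendran et al. (2026) for sharp estimates. The lower bounds on truncation error that we know for a fixed finite model on a lattice or a regular tree are polynomial in $k$. A separate literature compares local rules with global optima, or studies how those optima depend on global structure (Gamarnik & Sudan, 2017; Hutchcroft et al., 2026; Jiang et al., 2026).

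**Undecidability.** Constant-time solvability of locally checkable problems is undecidable on grids (Naor & Stockmeyer, 1995) and on trees (Reznik, 2026). These results require every constraint to hold. Likewise, exact minimization of the energy per site on $\mathbb Z^2$ is undecidable (Wang & Navascués, 2017), although large boxes approximate the minimum. An average reward tolerates a small density of violations, so our reduction must tolerate them too.

Undecidability with a gap is known when one optimizes over quantum strategies (Ji et al., 2020) or over all finite Schreier graphs (Bowen et al., 2024a,b). Goldbring (2026) constructs a finitely presented group with solvable word problem and uncomputable reduced norm. In our result the graph is fixed and elementary, and only a finite model varies. The characterization of values is analogous to that of entropies by Hochman & Meyerovitch (2010).

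**Methods.** Self-simulating hierarchies are due to Gács (2001) and Durand et al. (2012), and gap-preserving recursive compression is the strategy of Ji et al. (2020). Our algebraic tests follow Babai et al. (1991) and Ben-Sasson & Sudan (2008). Storing and comparing local views follows Dinur (2007). We combine this with almost-everywhere communication (Dwork et al., 1988), which Bafna et al. (2024) used for probabilistically checkable proofs. The use of commuting nonamenable subgroups is inspired by Popa (2008).

### 1.2 Core Contributions

For Cayley graphs of groups containing $F_2\times F_2\times\mathbb Z^d$, with the initial law of Section 2.1, we give: (i) finite horizon-two models with any prescribed left-computably-enumerable value in $[0,1]$, together with prescribed upper bounds on what each depth can earn; (ii) a single model whose truncation error is slower than every computable rate; and (iii) undecidability of approximating the optimal value. The main new tool is an amplification result for finitely dependent fields (Proposition 1). It uses two commuting free groups to turn a constant error density into a polynomially small one.

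## 2. Background and Preliminaries

### 2.1 Sparse MFC on Cayley Graphs

Let $\Gamma$ be a group with a finite symmetric generating set $\Sigma\not\ni1$. Its Cayley graph has edges $\{v,vs\}$ for $s\in\Sigma$, degree $\Delta=|\Sigma|$, and root $1$. Fix a homomorphism $\chi$ from $\Gamma$ onto a finite group $\mathcal T$ that is injective on $\Sigma$. The initial state of agent $v$ is

$$\mathbf x_0^v=(\zeta\chi(v),\,b_v),\tag{1}$$

where $\zeta$ is uniform on $\mathcal T$ and the $b_v$ are independent fair bits. The first entry, the *type*, lets an agent tell its neighbors apart. If $\Gamma$ is residually finite, this decorated graph is the local weak limit of Cayley graphs of finite quotients of $\Gamma$.

A *finite model* consists of finite state and action spaces $\mathcal X,\mathcal U$, a horizon $T$, a transition kernel $P$ and a reward $r$. Both $P$ and $r$ depend on an agent's decorated 1-hop neighborhood and its own action. As in Definition 3 of Schmidt & Cui (2026), a policy gives, for each time, a measurable kernel from decorated rooted graphs to actions. All agents use it, with independent private randomness.

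Let $J(\pi)$ be the root's expected total reward. Put

$$J^*=\sup_\pi J(\pi),\qquad J_k=\sup\{J(\pi):\pi\text{ depends only on }k\text{ hops}\}.$$

The *truncation error* is $J^*-J_k$.

**Lemma 1.** *In every finite model, $J_k\uparrow J^*$.*

**Assumption 1.** The group $\Gamma$ contains $F_2\times F_2\times\mathbb Z^d$. Here $F_2$ is the free group of rank two and $d$ is the absolute constant fixed in Section 4.3.

The main example is $F_2\times F_2\times\mathbb Z^d$ itself, with $\chi$ the abelianization modulo 3. Its standard Cayley graph is the Cartesian product of two 4-regular trees and a grid. Another example is the two-generated group $\mathrm{SL}_{d+5}(\mathbb Z)$, with $\chi$ the reduction modulo a large prime. This gives a graph of degree at most four.

### 2.2 Finitely Dependent Fields and Expansion

The construction takes place on

$$\Gamma_0=\Phi_1\times\Phi_2\times\mathbb Z^d,$$

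where each $\Phi_i$ is free of rank $D=512$. Let $S_i$ consist of the generators of $\Phi_i$ and their inverses, and put $S=S_1\cup S_2$ and $S^\circ=S\cup\{1\}$. Let $B_j\subset\Phi_1\times\Phi_2$ be the set of pairs of words of length at most $j$.

We write $v+u$ for translation by $u\in\mathbb Z^d$, and $|u|$ for the sup norm. Cosets of $\mathbb Z^d$ are called *fibers*. Intervals of coordinates are integer intervals.

A finite-valued random field on $\Gamma_0$ is *admissible* if its law is invariant under left translation and its restrictions to sufficiently distant sets are independent. A *local function* is an equivariant map with a finite window. Local functions of admissible fields are admissible. For an admissible random set $A$, put $\operatorname{dens}A=\mathbb P(1\in A)$. Finally, let $\mathcal A_if(v)$ be the average of $f(vs)$ over $s\in S_i$.

**Lemma 2 (Expansion).** *Let $A$ be an admissible random set.*

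*(a) If $\operatorname{dens}A\le1/8$ and $j\ge1$, then $\operatorname{dens}\{\mathcal A_i^j1_A\ge1/4\}\le4^{-j}\operatorname{dens}A$.*

*(b) If $\mathbb P(1_A(1)\ne1_A(s))\le\varepsilon$ for all $s\in S_1$, then $A$ or its complement has density at most $2\varepsilon$.*

Both lemmas are standard; compare Lyons & Nazarov (2011) for the second. Proofs are in Appendix A.

## 3. The Limits of Truncation

Throughout this section, Assumption 1 holds and the initial law is (1).

**Theorem 1 (Prescribed Values and Depths).** *There are a constant $K=K(\Gamma,\Sigma,\chi)$ and an algorithm with the following property. Given a Turing machine $\mathsf M$ that prints rationals $0\le\omega_0\le\omega_1\le\dots\le1$, the algorithm outputs a finite model such that:*

- *the horizon is two, and rewards are integers in $[-K,1]$;*
- *each agent's next state is its own action;*
- *$J^*=\lim_k\omega_k$, and $J_k\le\omega_k$ for every $k\ge0$.*

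The proof uses the construction of Section 4 and is completed in Appendix E.

**Corollary 1 (No Computable Rate).** *There is one such model with the following property. For every computable nonincreasing $f:\mathbb N\to\mathbb Q_{>0}$ tending to zero,*

$$J^*-J_k\ge f(k)\quad\text{for all sufficiently large }k.$$

*Its optimal value is not a computable real.*

*Proof.* List all machines $\mathsf M_1,\mathsf M_2,\dots$ by length. Let $\omega_k$ be the sum of $2^{-i}$ over those $i\le k$ for which $\mathsf M_i$ halts within $k$ steps, and let $\omega=\lim\omega_k$. Let $\mathrm{BB}(i)$ be the longest finite running time among the first $i$ machines. This function eventually exceeds every computable function (Radó, 1962). In particular it eventually exceeds $g(i)=\min\{k:f(k)\le2^{-i-1}\}$.

Given a large $k$, take the least $i$ with $\mathrm{BB}(i)>k$. Then $\mathsf M_i$ halts after more than $k$ steps, and $k\ge\mathrm{BB}(i-1)\ge g(i-1)$. Hence

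$$J^*-J_k\ge\omega-\omega_k\ge2^{-i}\ge f(k).$$

If $\omega$ were computable, some such $f$ would strictly exceed $\omega-\omega_k$ for all $k$, a contradiction. ∎

**Corollary 2 (Inapproximability).** *It is undecidable whether $J^*=0$ or $J^*=1$ for a model as in Theorem 1, given that one of the two holds. Among the models with $J^*=1$, no computable function of the model bounds the least $k$ with $J_k>0$.*

*Proof.* Let $\omega_k$ be the indicator that a given machine halts within $k$ steps. ∎

A real is *left-computably-enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals.

**Corollary 3 (Characterization of Values).** *Suppose that $\Gamma$ has solvable word problem. The numbers in $[0,1]$ that occur as $J^*$ for finite models with rational data are exactly the left-c.e. reals in $[0,1]$.*

*Proof.* Theorem 1 realizes each such real. Conversely, one can enumerate the finite-radius policies with rational probabilities and compute their values. By continuity and Lemma 1, these values have supremum $J^*$. ∎

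**Remark 1 (Weak coupling).** Our kernel does not depend on the states at all. It therefore satisfies Assumption 2 of Schmidt & Cui (2026) for every sufficiently small $\alpha>0$. Thus their Theorem 6, and the assertion about optimal policies in their Theorem 2, fail for the policy class of their Definition 3. Here the optimal value is read as a supremum. If policies are instead restricted in advance to one hop, as in their introductory model, the truncation question does not arise.

**Remark 2 (Global readout).** A meta-policy does not remove the obstruction. On finite Cayley graphs converging to (1), let a controller see the entire initial state and then broadcast a $k$-hop policy. In our models its conditional expected reward is the integral of a function bounded by $2K$ against the empirical law of $(k+1)$-hop neighborhoods. This law converges in total variation, in probability. The convergence of rewards is therefore uniform over the broadcast policy, and the limiting value is at most $J_k$.

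## 4. A Self-Correcting Hierarchy of Constraints

Agents will be rewarded for marking points. A level of the hierarchy may *stop*, which limits the density of marks to a number already printed by $\mathsf M$. It may instead *go*, in which case it must encode the next level on larger cubes. Errors will decrease under decoding, so even an imperfect solution contains a hierarchy that continues until it stops. A short-range policy cannot build a tall one.

Fix $\mathsf M$ and an integer $n_0\ge|\mathsf M|$ that exceeds a sufficiently large constant depending only on $d$. Constants in $O(\cdot)$ depend only on $d$.

### 4.1 Levels and Configurations

For $n\ge n_0$, let $p_n$ be the least prime above $2^n$. Put

$$\Lambda_{n_0}=2,\qquad\Lambda_{n+1}=p_n\Lambda_n,$$

so that $\log\Lambda_n=O(n^2)$. Let $w_n$ be the last term printed by $\mathsf M$ within $n-n_0$ steps, or $0$ if there is none. Then $w_{n_0+k}\le\omega_k$ and $w_n\uparrow\lim\omega_k$. When $n$ is fixed we write $p=p_n$, $\Lambda=\Lambda_n$ and $\Lambda'=p\Lambda$.

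A *level-$n$ configuration* assigns to each $v\in\Gamma_0$ a pair $\sigma(v)=(\theta(v),a(v))$, with a position $\theta(v)\in[0,\Lambda)^d$ and a label $a(v)$. The intended meaning is that $v$ lies in a cube of side $\Lambda$ with corner $v-\theta(v)$ and label $a(v)$.

A label consists of a flag in $\{\text{stop},\text{go}\}$, a threshold $q\in[0,\Lambda]$, and a table, defined in Section 4.3. The point $v$ is *marked* if $\theta_1(v)<q(v)$, where $\theta_1$ is the first coordinate.

For $g=(s,u)$ with $s\in S^\circ$, the offset between the corners at $v$ and $vg$ is

$$\delta=u+\theta(v)-\theta(vg).\tag{2}$$

Let $W_\Lambda=S^\circ\times[-\Lambda,\Lambda]^d$. For $g\in W_\Lambda$ we have $|\delta|<2\Lambda$. The pair $(v,vg)$ is *consistent* if the checker $\mathsf C_n(s,\delta,a(v),a(vg))$, defined below, accepts. For an invariant random configuration put

$$\operatorname{err}\sigma=\max_{g\in W_\Lambda}\mathbb P\big((1,g)\text{ is inconsistent}\big).$$

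A single program $e$ will compute all the checkers, with $(\mathsf M,n_0,n)$ as additional inputs. By the recursion theorem, it may use its own text.

### 4.2 Records and Algebraic Tests

A cube of side $\Lambda'$, called a *block*, contains $p^d$ cubes of side $\Lambda$. They have addresses in $[0,p)^d$, which we identify with $\mathbb F_p^d$. We spread over these cubes a proof that the block is consistent with its neighbors.

**The computation.** Fix a one-tape machine $\mathsf U$ with the following input tracks:

- a *header* $(e,\mathsf M,n_0,n+1,(o_s)_{s\in S^\circ},\bar q)$;
- a string $a$;
- strings $a_{s,j}$ for $s\in S^\circ$ and $j\in\{-2,-1,0,1\}^d$.

The machine reads each track up to its first blank. It checks that $a$ has threshold $\bar q$. By simulating $e$, it also checks that $\mathsf C_{n+1}(s,o_s+\Lambda'j,a,a_{s,j})$ accepts whenever $|o_s+\Lambda'j|<2\Lambda'$. The machine $\mathsf U$ itself depends only on $d$.

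Take $d$ even, $h=\lfloor\sqrt p\rfloor$ and $N=h^{d/2}$. Base-$h$ digits identify $[0,h)^d$ with an $N\times N$ space-time tableau. Encode an input string as a function on $[0,h)^d$ by writing it along the bottom row with symbols $1,2$, and putting $0$ elsewhere. Let

$$\mathbf f=(f_{\rm tab},f_{\rm head},f,(f_{s,j}))$$

collect the tableau and the encodings of the header, of $a$, and of the $a_{s,j}$.

The usual tiling description of an accepting computation consists of alphabet conditions, boundary conditions, and conditions on adjacent cells. Split the last kind according to the position of the carry in base $h$. We obtain $O(1)$ conditions

$$\Pi_c\big(\mathbf f(y),\mathbf f(y+\kappa_c)\big)=0\qquad(y\in E_c).\tag{3}$$

Here $E_c=\prod_iE_{c,i}$ and $E_c+\kappa_c$ are boxes in $[0,h)^d$. Each $\Pi_c$ is a polynomial over $\mathbb F_p$, obtained by interpolation on a fixed finite alphabet. Its degree is at most a constant $C_1\ge1$ depending only on $d$.

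An accepting run of fewer than $N$ steps, on inputs shorter than $N$, gives a canonical solution of (3). Conversely, in any solution, $\mathsf U$ accepts the strings spelled along the bottom row. Put

$$\bar h=C_1h,\qquad Z_{c,i}(X)=\prod_{x\in E_{c,i}}(X-x).$$

**Records.** A *record* contains an address $y\in[0,p)^d$, offsets $o_s\in[0,\Lambda')^d$ for $s\in S^\circ$ with $o_1=0$, a number $\bar q\in[0,\Lambda']$, and $O(1)$ registers with values in $\mathbb F_p$. The *coded* registers are the components of $\mathbf f$ and registers $H_{c,i}$. There are also registers $\tau_s$ for $s\in S^\circ$, and the following relays.

A *relay* of a register $\phi$ by a vector $\kappa$ consists of registers $\phi^0=\phi,\phi^1,\dots,\phi^d$, subject to

$$\phi^i(v)=\phi^{i-1}(v+\Lambda\kappa_ie_i).\tag{4}$$

Write $\phi^{[\kappa]}=\phi^d$. Its intended value is $\phi(v+\Lambda\kappa)$. We relay each component of $\mathbf f$ by each $\kappa_c$, and each $\tau_s$ by each vector

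$$\kappa_{s,j}=\lfloor o_s/\Lambda\rfloor+pj.$$

All these vectors have norm at most $2p$.

**Tests.** A *record field* assigns to each point a position $\theta\in[0,\Lambda)^d$ and a record. There is one *pair test* at $v$ for each $g=(s,u)$ with $s\in S^\circ$ and $|u|\le2\Lambda$. With $\delta$ as in (2), it requires:

- **(P1)** $\delta+\Lambda(y(v)-y(vg))\equiv o_s(v)\pmod{\Lambda'}$.
- **(P2)** If $\delta\in[0,\Lambda)^d$, then $\tau_s(v)=f(vg)$.

The *cross test* at $v$ reads the $O(p)$ points $v+\Lambda ze_i$ with $|z|\le4p$ and $i\le d$. With $y=y(v)$, it requires:

- **(X1)** Each such point has the same $\theta$ and $(o_s)$ as $v$, and address $y+ze_i$ modulo $p$. If $y+ze_i\in[0,p)^d$, it also has the same $\bar q$.
- **(X2)** For each $i$, on the $p$ points with $y+ze_i\in[0,p)^d$, every coded register is a polynomial in $y_i+z$ of degree at most $\bar h$.
- **(X3)** Equations (4) hold at $v$, and $f_{s,j}(v)=\tau_s^{[\kappa_{s,j}]}(v)$.
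- **(X4)** Encode the header specified by $v$'s record and extend it to a polynomial of individual degrees less than $h$. Its value at $y$ is $f_{\rm head}(v)$.
- **(X5)** If $y\in[h,p-h)^d$, then for every $c$,

$$\Pi_c\big(\mathbf f(v),\mathbf f^{[\kappa_c]}(v)\big)=\sum_iZ_{c,i}(y_i)H_{c,i}(v).$$

### 4.3 Tables and the Checker

Put $\ell=2n$, $R=4\ell+2$ and

$$Y=[-2\Lambda,2\Lambda]^d\cup\{\Lambda ze_i:|z|\le4p,\ i\le d\}.$$

A *table* describes the surroundings of its own cube, which is placed at $[0,\Lambda)^d$ in fiber $1$. For each $b\in B_R$, it specifies a translate of the standard tiling of fiber $b$ by cubes of side $\Lambda$. For $b=1$ this is the standard tiling. It also lists a record for every cube of these tilings that meets $Y+[0,\Lambda)^d$.

On such tilings, the tests depend only on records and corner offsets. A label is *valid* if:

- every pair of listed cubes in fibers $b,bs$, with $s\in S^\circ$, satisfies (P1) and (P2);
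- every cube whose cross is entirely listed passes the cross test;
- with $\bar q$ and $y$ taken from the record of its own cube,

$$q=\min\{\Lambda,\max\{0,\bar q-\Lambda y_1\}\}.\tag{5}$$

Equation (5) says that $\theta_1<q$ if and only if $\theta_1+\Lambda y_1<\bar q$.

**Definition 1 (Checker).** $\mathsf C_n(s,\delta,a,a')$ accepts when the following hold.

- **(C1)** Both strings are level-$n$ labels with the same flag, and $\delta\in\Lambda\mathbb Z^d$ if $s=1$.
- **(C2)** If the flag is stop, the threshold of $a$ is at most $w_n\Lambda$.
- **(C3)** If the flag is go, both labels are valid. Moreover, when the corner of $a'$ is placed at $(s,\delta)$, the two tables give the same tiling on each common fiber and the same record on each common cube.

**The choice of $d$.** A table has $O(p|B_R|)$ entries of $O(n^2)$ bits each, and $|B_R|$ is at most exponential in $n$ with an absolute base. The checker inspects pairs and crosses of entries. In (X4) it evaluates $O(n^2)$ products of $d$ univariate Lagrange polynomials. It never runs $\mathsf C_{n+1}$; it only places $e$ in a header.

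Its running time is therefore $O(2^{cn})$, with an exponent $c$ *independent of $d$*. Hence $\mathsf U$ runs in time $O(2^{c'n})$ on well-formed inputs, with $c'$ also independent of $d$. Fix an even $d>4c'$. Since $N\ge(2^{n/2}-1)^{d/2}$, these computations and their inputs fit in the tableau for all $n\ge n_0$. This completes the definition.

### 4.4 Guarantees

In any configuration, the table and position at $v$ describe a record field $V_v$ on $v(B_R\times Y)$, called the *view* of $v$. Its value at $v(b,u)$ is read from the table at $(b,\theta(v)+u)$. Two views *conflict* if they differ at a common point. A view $V_v$ is *sound* if it passes every test based at a point of $vB_\ell$.

Valid labels give sound views. A consistent pair with flag go gives views that do not conflict.

**Proposition 1 (Amplification).** *Consider an admissible level-$n$ configuration. Suppose that $V_1$ is unsound with probability at most $\varepsilon$, and conflicts with $V_g$ with probability at most $\varepsilon$ for each $g\in W_\Lambda$. Suppose that $\beta:=4D\varepsilon\le1/64$. Then some local function of the configuration is a record field $\rho$ such that*

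$$\mathbb P(\rho(v)\ne V_v(v))\le3\beta,$$

*and every test reading $Q$ points fails on $\rho$ with probability at most $51Q\beta4^{-\ell}$.*

**Proposition 2 (Decoding).** *Suppose that each test fails with probability at most $\eta$ on an invariant record field. Then some local function of that field is a level-$(n+1)$ configuration with positions $\theta+\Lambda y$ and error $O(p\eta)$. Its threshold at $v$ equals $\bar q(v)$ except with probability $O(p\eta)$.*

The proofs are in Appendices B and C. Together, the two steps multiply the error by $O(p^24^{-\ell})=O(4^{-n})$. Iterating them gives the first of the following two results, which are proved in Appendix D.

**Theorem 2 (Soundness).** *Let $\sigma$ be an admissible level-$n_0$ configuration. Suppose that $\sigma(1)$ is independent of $\sigma(g)$ for all but at most $m\ge1$ elements $g$. Let $n$ be the largest level with $\Lambda_n\le2m$. Then*

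$$\mathbb P(1\text{ is marked})\le w_n+1000D\operatorname{err}\sigma.$$

**Theorem 3 (Completeness).** *For every $n\ge n_0$ and $\eta>0$, some local function of independent fair bits is a level-$n_0$ configuration with error at most $\eta$ and mark density at least $w_n-1/\Lambda_n-\eta$.*

## 5. Conclusion and Discussion

Finite-radius policies approach the optimal value of every finite model considered here. Corollary 1 shows that a short horizon, weak dynamics and a homogeneous graph do not make this convergence effective. A quantitative guarantee for GNN depth needs an additional assumption, for instance on the rewards or on the geometry of the graph.

Our examples have limitations. The dimension $d$ and the action spaces are large, and we have not tried to reduce them. The proof uses both tree factors, since each repairs communication along the other. It gives no conclusion for a single regular tree or for Erdős–Rényi limits. We do not know whether one tree factor and a grid suffice.

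## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $\pi$. For $t=T-1,\dots,0$ in turn, replace $\pi_t$ by its conditional expectation given a large finite neighborhood, under the invariant law at time $t$. The later policies already have finite radius, so the root's reward depends on only finitely many actions at time $t$. By martingale convergence, each replacement can be made to change $J$ arbitrarily little. ∎

*Proof of Lemma 2.* Simple random walk on $\Phi_i$ has operator norm $\lambda=\sqrt{2D-1}/D<1/16$ on $\ell^2(\Phi_i)$ (Kesten, 1959). Each of its $j$-step transition probabilities is therefore at most $\lambda^j$.

Put $\alpha=\operatorname{dens}A$ and $f=1_A-\alpha$. By invariance, $\mathcal A_i$ acts as a self-adjoint operator on $L^2$ of the law of $A$. Only finitely many covariances $\mathbb E[f(1)f(g)]$ are nonzero, so

$$\mathbb E\big[f(1)\,\mathcal A_i^{2j}f(1)\big]\le C\lambda^{2j}$$

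with $C$ independent of $j$. Thus the spectral measure of $f(1)$ is supported on $[-\lambda,\lambda]$.

For (a), Chebyshev's inequality bounds the density by $64\lambda^{2j}\alpha\le4^{-j}\alpha$. For (b), average over $s\in S_1$ to get

$$\varepsilon\ge2\,\mathbb E\big[f(1)(I-\mathcal A_1)f(1)\big]\ge2(1-\lambda)\alpha(1-\alpha)\ge\tfrac12\min\{\alpha,1-\alpha\}.\qquad∎$$

## B. Proof of Proposition 1

All random sets below are local functions of the configuration, so Lemma 2 applies to them. Write $\mathcal N_i(A)=\{\mathcal A_i1_A\ge1/4\}$.

**Step 1: Trusted points.** Let $L_0$ be the set of $v$ whose view conflicts with $V_{vs}$ for some $s\in S$. Its density is at most $\beta$. Define

$$L_{j+1}=L_0\cup\mathcal N_1(L_j)\cup\mathcal N_2(L_j).$$

By induction and Lemma 2(a), $\operatorname{dens}L_j\le2\beta$. Call a point *trusted* if it is not in $L_\ell$.

**Step 2: Trusted points rarely disagree.** Put $G=B_{\ell+1}\times Y$. We claim that if $g,g'\in G$ have the same $\Phi_i$-component for some $i$, then

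$$\mathbb P\big(wg,\ wg'\text{ are trusted and }V_{wg}(w)\ne V_{wg'}(w)\big)\le4\beta4^{-\ell}.\tag{6}$$

Absorb the common component into $w$. It then suffices to treat $g,g'$ with trivial $\Phi_i$-component, provided we bound disagreement anywhere on $wB_{\ell+1}$.

For such $g,g'$ and $j\le3\ell+1$, put

$$\mathrm{Dis}_j(g,g')=\{w:V_{wg}\text{ and }V_{wg'}\text{ differ somewhere on }wB_j\}.$$

Both views are defined there, because $R=4\ell+2$ and $Y=-Y$. Every $s\in S_i$ commutes with $g$ and $g'$, and $wB_{j-1}\subset wsB_j$. Hence

$$w\in\mathrm{Dis}_{j-1}(g,g')\ \text{ and }\ wg,wg'\notin L_0\quad\Longrightarrow\quad ws\in\mathrm{Dis}_j(g,g')\text{ for all }s\in S_i.\tag{7}$$

Join $g$ to $g'$ through the identity by a path in $G$ with trivial $\Phi_i$-component and steps in $W_\Lambda$. At most $2(\ell+1)+8p\le2^\ell$ steps are needed. We show by induction on $j\le\ell$ that any two points $x,x'$ at most $2^j$ steps apart on this path satisfy

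$$\operatorname{dens}\mathrm{Dis}_{3\ell+1-j}(x,x')\le4\beta.\tag{8}$$

For $j=0$ this follows from the hypothesis on conflicts. Suppose that $x,x'$ are at most $2^{j+1}$ steps apart. Splitting at a midpoint gives $\operatorname{dens}\mathrm{Dis}_{3\ell+1-j}(x,x')\le8\beta\le1/8$. By (7) and Lemma 2(a),

$$\operatorname{dens}\mathrm{Dis}_{3\ell-j}(x,x')\le2\beta+\tfrac14\cdot8\beta=4\beta.$$

This proves (8).

Now put, for $0\le j\le\ell$,

$$A_j=\{w\in\mathrm{Dis}_{2\ell+1-j}(g,g'):wg,wg'\notin L_j\}.$$

By (8), $\operatorname{dens}A_0\le4\beta$. If $w\in A_{j+1}$, then more than half of the $s\in S_i$ have both $wgs$ and $wg's$ outside $L_j$. Together with (7), this gives $A_{j+1}\subset\mathcal N_i(A_j)$. Thus $\operatorname{dens}A_\ell\le4\beta4^{-\ell}$, which proves (6).

**Step 3: Majority decoding.** Let $\gamma$ be the endpoint of an independent $\ell$-step random walk on $\Phi_1$. Define $\rho(w)$ as the value taken by $V_{w\gamma}(w)$ with $\gamma$-probability greater than $1/2$. If there is none, use a fixed default. We claim that for every $g=(g_1,g_2,u)\in G$,

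$$\mathbb P\big(wg\text{ is trusted and }V_{wg}(w)\ne\rho(w)\big)\le36\beta4^{-\ell}.\tag{9}$$

Consider the two moves

$$(g_1,g_2,u)\longrightarrow(\gamma,g_2,0)\longrightarrow(\gamma,1,0).$$

Each preserves a free component, so (6) applies to each. There are two exceptional events.

- With $\gamma$-probability at least $1/4$, one of $w\gamma g_2$ and $w\gamma$ is untrusted. Lemma 2(a), applied to $L_\ell\cup L_\ell g_2^{-1}$, bounds the probability of this event by $4\beta4^{-\ell}$.
- With $\gamma$-probability at least $1/4$, one of the moves joins trusted points that disagree at $w$. By (6) and Markov's inequality, this event has probability at most $32\beta4^{-\ell}$.

Outside these events, a trusted $wg$ satisfies $V_{wg}(w)=V_{w\gamma}(w)$ with $\gamma$-probability greater than $1/2$. This proves (9). Taking $g=1$ gives

$$\mathbb P(\rho(v)\ne V_v(v))\le2\beta+36\beta4^{-\ell}\le3\beta.$$

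**Step 4: Tests.** A test at $v$ reads points $w\in v(S^\circ\times Y)$, and each of them has $w^{-1}v\gamma\in G$. Suppose that $\rho$ fails the test. Then, for every $\gamma$, one of two alternatives holds:

- $v\gamma$ is untrusted or has an unsound view;
- $v\gamma$ is trusted and disagrees with $\rho$ at a point read by the test.

By Lemma 2(a), the first alternative has $\gamma$-probability at least $1/4$ with probability at most $3\beta4^{-\ell}$. By (9) and Markov's inequality, the second has $\gamma$-probability at least $3/4$ with probability at most $48Q\beta4^{-\ell}$. The sum is at most $51Q\beta4^{-\ell}$. ∎

## C. Proof of Proposition 2

We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of total degree $t$ vanishes on at most a fraction $t/p$ of $\mathbb F_p^d$. We also need a simple form of the classical axis-parallel test.

**Lemma 3.** *Fix $d$ and $C$. Let $p$ be large and $t\le C\sqrt p$. Suppose that $\phi:\mathbb F_p^d\to\mathbb F_p$ has degree at most $t$ on all but a fraction $C/p$ of the lines in each axis direction. Then $\phi$ agrees with a polynomial of individual degrees at most $t$ outside a fraction $O_{d,C}(1/p)$ of the points.*

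*Proof.* We use induction on $d$; the case $d=1$ is immediate. By Markov's inequality, at least half of the hyperplanes $y_d=c$ satisfy the hypothesis with $2dC$ in place of $C$. Call these values $c$ good. Let $g_c$ be the polynomial that induction gives on such a hyperplane.

The values of a univariate polynomial of degree at most $t$ at any $t+2$ given points satisfy a fixed linear relation with nonzero coefficients. For $t+2$ good values, the $g_c$ satisfy this relation outside a fraction $O((t+2)/p)$ of $\mathbb F_p^{d-1}$, and hence identically. Interpolating in $y_d$ through $t+1$ of them therefore gives a polynomial $g$ that restricts to $g_c$ for every good $c$.

Consider a line in direction $d$ on which $\phi$ has degree at most $t$. Either $\phi=g$ on it, or they differ at $p/2-t\ge p/4$ or more good values. The good hyperplanes contain $O(p^{d-1})$ disagreements in total. So only $O(p^{d-2})$ lines are of the second kind. ∎

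**The decoder.** At $v$, consider the function

$$y\longmapsto f\big(v+\Lambda(y-y(v))\big),\qquad y\in[0,p)^d.$$

Take a nearest polynomial of individual degrees at most $\bar h$, breaking ties in a fixed order. Let $a'(v)$ be the string it spells along the bottom row. If this is not a level-$(n+1)$ label, use a default label. Put $\Theta=\theta+\Lambda y$ and $\sigma'=(\Theta,a')$. This is a local function.

Fix $g=(s,u)\in W_{\Lambda'}$ and put $v'=vg$. We show that $(v,v')$ is consistent for $\sigma'$ except with probability $O(p\eta)$.

**Step 1: Clean sites.** Write $v_z=v+\Lambda z$ and $v'_z=v'+\Lambda z$. Call $z\in[-4p,4p]^d$ *clean* if:

- the cross test passes at $v_x$ and $v'_x$ for each $x=(z_1,\dots,z_i,0,\dots,0)$ with $0\le i\le d$;
- every pair test from $v_z$ to a point of $v'+\Lambda\mathbb Z^d$ passes.

These are at most $2d+2+5^d$ tests, and their locations are not random. By Markov's inequality, except with probability $O(p\eta)$, at most $p^{d-1}$ sites are unclean. Assume this from now on.

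Let $z$ be clean. By (X1), $v_z$ has the same $\theta$ and $(o_s)$ as $v$, and has address $y(v)+z$ modulo $p$. If $y(v)+z\in[0,p)^d$, it also has the same $\bar q$. The same statements hold for $v'$.

An axis line of the block of $v$ that contains a clean site has low degree in every coded register, by (X2). At most $p^{d-2}$ lines in each direction contain no clean site. By Lemma 3, each coded register $\phi$ agrees on this block with a polynomial $\hat\phi$ of individual degrees at most $\bar h$, outside a fraction $O(1/p)$ of addresses. Similarly, $f$ is close to a polynomial $\hat f'$ on the block of $v'$. By Schwartz–Zippel, $\hat f$ and $\hat f'$ are the polynomials chosen by the decoder at $v$ and $v'$.

**Step 2: The computation is correct.** For any fixed number of translates of an address, all the corresponding sites in $[-4p,4p]^d$ are clean outside a fraction $O(1/p)$ of addresses. Thus the relays deliver their intended values outside such a fraction. By (X5), the equation

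$$\Pi_c\big(\hat{\mathbf f}(y),\hat{\mathbf f}(y+\kappa_c)\big)=\sum_iZ_{c,i}(y_i)\hat H_{c,i}(y)$$

holds outside a fraction $O(h/p)$ of $\mathbb F_p^d$. Both sides have total degree $O(h)$, so it is an identity. Its right side vanishes on $E_c$, and hence $\hat{\mathbf f}$ satisfies (3).

In the same way, (X4) shows that $\hat f_{\rm head}$ encodes the header of $v$. Therefore $\mathsf U$ accepts this header and the strings spelled by $\hat f$ and the $\hat f_{s,j}$. In particular, $\hat f$ spells a label, and that label $a'(v)$ has threshold $\bar q(v)$.

**Step 3: The neighbor is copied correctly.** Let $\delta=u+\Theta(v)-\Theta(v')$, and write

$$\delta=\Lambda\kappa+\delta_0,\qquad\delta_0\in[0,\Lambda)^d.$$

Then $|\kappa|\le2p$. For an address $y$, put $z=y-y(v)$ and $z'=y-y(v')$. The spatial displacement from $v_{z+\kappa}$ to $v'_{z'}$ is

$$u+\Lambda(z'-z-\kappa)=\delta_0-\theta(v)+\theta(v').$$

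It has norm less than $2\Lambda$, so a pair test joins these two points. Outside a fraction $O(1/p)$ of addresses $y$, both $z+\kappa$ and $z'$ are clean. The test then passes and has offset $\delta_0$.

For one such $y$, (P1) gives $\delta\equiv o_s(v)\pmod{\Lambda'}$. Hence $\delta=o_s(v)+\Lambda'j$ for some $j\in\{-2,-1,0,1\}^d$, and $\kappa=\kappa_{s,j}$. By (X3) and (P2), outside a fraction $O(1/p)$ of addresses,

$$f_{s,j}(v_z)=\tau_s(v_{z+\kappa})=f(v'_{z'}).$$

It follows that $\hat f_{s,j}=\hat f'$. By Step 2, this polynomial spells a label, which is $a'(v')$, and $\mathsf C_{n+1}(s,\delta,a'(v),a'(v'))$ accepts. ∎

## D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Put $\varepsilon=\operatorname{err}\sigma$. We may assume $\varepsilon\le1/(1000D)$, since otherwise the bound is trivial. Starting from $\sigma_{n_0}=\sigma$, we construct level-$j$ configurations $\sigma_j$. Each is a local function of $\sigma$ and has error at most $\varepsilon_j=2^{-(j-n_0)}\varepsilon$.

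**One step.** By (C1) and Lemma 2(b), one of the two flags has density at most $2\varepsilon_j$ in $\sigma_j$. If it is go, terminate.

Otherwise Proposition 1 applies with parameter $3\varepsilon_j$, since $\beta=12D\varepsilon_j\le1/64$. Apply Proposition 2 to its output to obtain $\sigma_{j+1}$. The new error, and the probability that the new threshold differs from $\bar q$, are both

$$O(p_j^2\,4^{-2j})\,\varepsilon_j\le\varepsilon_j/2.$$

Except with probability $3\varepsilon_j+3\beta+\varepsilon_j\le40D\varepsilon_j$, three things hold at $v$: the old label is valid, $\rho(v)=V_v(v)$, and the new threshold is $\bar q(v)$. Then (5) shows that the mark is unchanged. The position is also unchanged modulo 2, since $\Lambda_j$ is even.

Summing over levels, every $\sigma_j$ that we construct agrees with $\sigma$ at $v$, in its mark and in its position modulo 2, except with probability $80D\varepsilon$.

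**Termination.** Suppose that level $j$ is reached, and let $\theta$ denote the positions of $\sigma$. For $1\le z\le\Lambda_j$, condition (C1) at level $j$ gives

$$\mathbb P\big(\theta(v+ze_1)\not\equiv\theta(v)+ze_1\pmod2\big)\le(160D+1)\varepsilon<\tfrac12.$$

So $\mathbb P(\theta(v+ze_1)=\theta(v))$ exceeds $1/2$ for even $z$ and is below $1/2$ for odd $z$.

If $\Lambda_j>2m$, the two positions are independent for some even $z$ and for some odd $z$. The two probabilities are then equal, a contradiction. Thus the construction terminates at a level $j\le n$.

**The last level.** Let $\theta'$ denote the positions of $\sigma_j$, and choose $z$ independently and uniformly in $[0,\Lambda_j)$. By (C1), $\theta'_1(v+ze_1)\equiv\theta'_1(v)+z$ modulo $\Lambda_j$, except with probability $\varepsilon_j$. Hence the law of $\theta'_1(v)$ is within $\varepsilon_j$ of uniform in total variation.

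By (C2), the threshold is at most $\lfloor w_j\Lambda_j\rfloor$ except with probability $3\varepsilon_j$. The mark density of $\sigma_j$ is therefore at most $w_j+4\varepsilon_j$. That of $\sigma$ is at most $w_n+(80D+4)\varepsilon$. ∎

### D.2 Proof of Theorem 3

Call a configuration *exact* if its positions come from a translate of the standard cube tiling in each fiber, its labels are constant on cubes, and all pairs are consistent.

Choose arbitrary such tilings at level $n$. Give every cube the flag stop, the threshold $\lfloor w_n\Lambda_n\rfloor$ and a fixed table. This configuration is exact.

**Descending one level.** Given an exact configuration of side $\Lambda'$, subdivide its blocks into cubes of side $\Lambda$. Give each cube its true address and let $\bar q$ be its block's threshold. Let $o_s$ be the offset, modulo $\Lambda'$, of the block tiling in the adjacent fiber. Let $a$ be the block's label, and let $a_{s,j}$ be the label of the block at offset $(s,o_s+\Lambda'j)$.

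Two such blocks whose offset has norm less than $2\Lambda'$ contain points related by $W_{\Lambda'}$. So $\mathsf U$ accepts. Extend the canonical solution of (3) to polynomials of individual degrees less than $h$.

The polynomial $\Pi_c(\mathbf f(y),\mathbf f(y+\kappa_c))$ vanishes on $E_c$. Divide it successively by the $Z_{c,i}(y_i)$. The remainder vanishes on $E_c$ and has degree less than $|E_{c,i}|$ in each $y_i$, so it is zero. The quotients $H_{c,i}$ have individual degrees at most $\bar h$.

Fill the coded registers with the values of these polynomials. Define $\tau_s$ by (P2) and the relays by (4). Then $\tau_s^{[\kappa_{s,j}]}$ is the value of $f$ at the same address in the block at offset $(s,o_s+\Lambda'j)$. This equals $f_{s,j}$, so all tests pass.

Finally, give every cube the flag go, its true table and the threshold (5). The result is exact and has the same marks.

Repeat this down to level $n_0$. Each step is equivariant and uses only fibers within bounded distance. A fiber's tiling is determined by the position of any one of its points. Hence the final configuration has the form

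$$\sigma(v)=\Psi\big((\theta^{\rm top}(vb))_{b\in B_{R^*}}\big)\tag{10}$$

for a finite $R^*$ and a fixed function $\Psi$. Here $\theta^{\rm top}$ denotes the level-$n$ positions.

**Approximating the top level.** Let $L$ be a large multiple of $\Lambda_n$. The *key* of $w$ is the string of bits at $w+3Lie_1$ for $1\le i\le L$. The *leader* of $v$ is the point of $v+[0,L)^d$ with the least key, with ties broken lexicographically. Let $\tilde\theta(v)$ be the displacement from the leader to $v$, modulo $\Lambda_n$.

Fix $|u|\le2$. The keys in the union of the boxes of $v$ and $v+u$ are independent and uniform. As $L\to\infty$, ties become unlikely and the two leaders coincide with probability tending to one. Thus $\tilde\theta(v)$ is asymptotically uniform, and

$$\mathbb P\big(\tilde\theta(v+u)\equiv\tilde\theta(v)+u\pmod{\Lambda_n}\big)\to1.$$

Use $\tilde\theta$ in place of $\theta^{\rm top}$ in (10). For each $g\in W_2$, with probability tending to one, the values at $v$ and $vg$ are those of a single exact configuration. So the error tends to zero. The point $v$ is marked exactly when $\tilde\theta_1(v)<\lfloor w_n\Lambda_n\rfloor$, which gives the stated density. ∎

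## E. Proof of Theorem 1

The kernel of $\chi$ meets each factor of $F_2\times F_2\times\mathbb Z^d$ in a subgroup of finite index. It therefore contains a copy of $\Gamma_0$, which we fix. Let $\mathfrak B$ be a ball around $1$ in $\Gamma$, of radius $b$, that contains $W_2$. Put

$$K_0=1000D\,|W_2|\,(b+1),\qquad K=(\Delta+1)(K_0+1).$$

These data do not depend on $\mathsf M$. Given $\mathsf M$, choose $n_0$ as in Section 4, and large enough that $2^{n_0}\ge(\Delta+1)^2$.

**The model.** An action of agent $v$ consists of a declared type and a map $c_v$ from $\mathfrak B$ to level-$n_0$ position–label pairs. The state space is $(\mathcal T\times\{0,1\})\sqcup\mathcal U$, and the next state is the action.

Call $v$ *faulty* if either of the following holds:

- for some $g\in W_2$, the values $c_v(1)$ and $c_v(g)$ form an inconsistent pair;
- $c_v(sg)\ne c_{vs}(g)$ for some $s\in\Sigma$ and some $g$ with $g,sg\in\mathfrak B$.

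An agent in an initial state receives $-K$ if it declares a false type, and $0$ otherwise. An agent in a state of $\mathcal U$ receives

$$\mathbf 1[c_v(1)\text{ is marked}]-K_0\,\mathbf 1[v\text{ is faulty}].\tag{11}$$

To evaluate (11), it identifies its neighbors by their declared types. If they do not have the pattern prescribed by $\chi$, or some neighbor's state is not in $\mathcal U$, the reward is $0$. This defines a 1-hop reward that is computable from $\mathsf M$.

False declarations raise the root's second reward by at most $K_0+1$, and only if they occur in its closed neighborhood. By invariance, the first-step penalty covers this gain. Hence $J(\pi)$ is at most the expectation of (11) computed with the true neighbors. Equality holds for truthful policies.

**Upper bound.** Let $\pi$ be a $k$-hop policy, and put $\sigma(v)=c_v(1)$ for $v\in\Gamma_0$. Conditionally on $\zeta$, this field is admissible, because $\Gamma_0\subset\ker\chi$. Moreover, $\sigma(1)$ is conditionally independent of $\sigma(g)$ for all but $m=(\Delta+1)^{2k}$ elements $g$.

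Since $\Lambda_n\ge2(\Delta+1)^{2(n-n_0)}$, the level in Theorem 2 is at most $n_0+k$. Averaging that theorem over $\zeta$ gives

$$\mathbb P(1\text{ is marked})\le\omega_k+1000D\sum_{g\in W_2}\mathbb P\big((1,g)\text{ is inconsistent}\big).$$

If no agent on a fixed geodesic from $1$ to $g$ is faulty, then $c_1(g)=c_g(1)$ and the pair is consistent. Each summand is therefore at most $(b+1)\,\mathbb P(1\text{ is faulty})$. By (11) and the choice of $K_0$, we get $J(\pi)\le\omega_k$. Lemma 1 then gives $J^*\le\lim_k\omega_k$.

**Lower bound.** Apply the local function of Theorem 3 to the initial bits on each left coset of $\Gamma_0$. Let every agent $v$ declare its true type and report the resulting configuration on $v\mathfrak B$. The types give coordinates on every neighborhood, so this is a shared policy of finite radius.

Neighboring reports agree, so an agent is faulty with probability at most $|W_2|\eta$. The value of the policy is at least

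$$w_n-1/\Lambda_n-(1+K_0|W_2|)\,\eta.$$

Letting $\eta\to0$ and then $n\to\infty$ gives $J^*\ge\lim_k\omega_k$. ∎
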